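# Near-Tight Limits on Multi-Hop Data Exchange for Distributed Loop Closure Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that all hear one another can plan their data exchange for loop closure detection within a constant factor of optimal. Tian et al. left general network topologies open. We study networks of $n$ robots in which observations are forwarded whole and every hop is charged. For verifying all potential loop closures at minimum cost, we construct fixed networks on which approximation within a factor of order $\log n/(\log\log n)^2$ is NP-hard. We also show that the natural linear relaxation has integrality gap $\Omega(\log n/\log\log n)$. Both bounds nearly match the known $O(\log n)$ upper bound. The problem also appears in network design, where the previous gap was $\Omega(\log\log n)$ and, to our knowledge, a constant factor had not been ruled out. For maximizing a monotone submodular objective under a budget, with equal observation sizes, the best worst-case factor is $\Theta(1/n)$ unless P = NP.

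## I. Introduction

In collaborative SLAM, a potential inter-robot loop closure can be verified only by a robot that holds both of its observations. Moving observations consumes energy and bandwidth, so the team must plan what to send and where.

Tian et al. [1] study this task during a *rendezvous*, in which one broadcast reaches every robot. Verifying all candidates is then a vertex cover problem, and rounding a linear program (LP) gives a 2-approximation. Under a budget, any monotone submodular objective can be approximated within $1-1/\mathrm e$. Their paper ends by proposing the study of more complex network topologies.

We show how far these guarantees can be extended in that direction. In a multi-hop network, the planner must also choose where each pair of observations meets. This choice rules out both constant factors unless P = NP. Our main result concerns lossless exchange: the $O(\log n)$ factor obtained by replacing the network with a random tree is optimal up to $O((\log\log n)^2)$. The hard network is explicit, has unit link costs, and is fixed in advance. Only the exchange graph is part of the input.

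*Notation.* We write $[k]=\{1,\dots,k\}$. A set function is NMS if it is normalized, monotone and submodular. The distribution $\mu_\rho$ selects each element of a finite set independently with probability $\rho$. The *density* of a set is its measure under the uniform distribution.

## II. Related Work

Giamou et al. [2] introduced exchange graphs and solved lossless exchange for two robots. Tian et al. added communication budgets [1] and then computation budgets [3]. These works assume direct communication.

Lossless multi-hop exchange with a bipartite exchange graph is the *push–pull multicast* problem of Chakinala et al. [4]. They prove NP-hardness, solve the problem on trees, and deduce a randomized $O(\log n)$-approximation. Iglesias et al. [5] study it as the tree–tree case of *designing overlapping networks*. They obtain constant factors for complete demands, and an $\Omega(\log\log n)$ integrality gap for general demands. We know of no larger gap and no superconstant hardness result. Our instances are bipartite and have unit sizes, so they apply to both formulations. (Observations can be placed at distinct nodes by adding links of negligible cost.)

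Several of our tools are borrowed. The network is a subgraph of Wenger's point–line incidence graph [6]. Analyzing biased long codes through Russo's formula and Friedgut's theorem is due to Dinur and Safra [7]; see also [8]. Kumar et al. [9] turn LP gaps for covering problems into Unique Games hardness. Our reduction is in that spirit, but starts from the 2-to-1 Games Theorem [10, 11]. The budgeted lower bounds adapt the standard Max-Rep [12] and small-set expansion [13] instances.

## III. Problem Formulation: Multi-Hop Data Exchange

### A. Networks and Policies

**Definition 1 (Instance).** A *network* is a connected undirected graph on $n$ robots with positive link costs $c$ and shortest-path distance $d$. An *exchange graph* $(\mathcal V_{\mathsf x},\mathcal E_{\mathsf x})$ has observations as vertices and potential loop closures as edges. Observation $v$ has a size $w(v)>0$ and an owner $r(v)$. Adjacent observations have different owners.

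**Definition 2 (Policy).** A *policy* assigns to each observation $v$ a subtree $T_v$ of the network that contains $r(v)$. Its cost is $\sum_v w(v)\,c(T_v)$. It *verifies* an edge $uv$ if $T_u$ and $T_v$ share a robot.

Thus observations are neither split nor coded, and any robot may verify. For two robots this is the model of [1, 2]. Section IV-E treats wireless broadcasts.

### B. Lossless Data Exchange

The *lossless* problem asks for a cheapest policy that verifies every edge. We denote its cost by OPT. The natural relaxation assigns link capacities $\phi_v\ge0$ to each observation, and a probability distribution $\psi_e$ over meeting robots to each edge:

$$
\begin{aligned}
\mathrm{LP}=\min\ &\sum_v w(v)\sum_{\text{links }ab}c(ab)\,\phi_v(ab)\\
\text{s.t. }&\phi_v(\partial A)\ge \psi_e(\bar A)\qquad \text{for all } e\in\mathcal E_{\mathsf x},\ v\in e,\ A\ni r(v).
\end{aligned}
$$

Here $A$ is a set of robots, $\bar A$ is its complement, and $\partial A$ is the set of links between them. For two robots this is the vertex cover LP.

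### C. Data Exchange under a Budget

The *budgeted* problem specifies a budget $b$ and an NMS function $f_{\mathrm e}$ on $\mathcal E_{\mathsf x}$, given by a value oracle. The goal is to maximize the value of the verified edges at cost at most $b$. Two objectives from [1] are the expected number of loop closures $f_{\rm NLC}$ and the D-criterion $f_{\rm FIM}$. When all occurrence probabilities equal one, they are

$$
f_{\rm NLC}(\mathcal E)=|\mathcal E|,\qquad
f_{\rm FIM}(\mathcal E)=\log\det\Big(\mathbf H_0+\sum_{e\in\mathcal E}\mathbf H_e\Big)-\log\det\mathbf H_0,
$$

with information matrices $\mathbf H_0\succ0$ and $\mathbf H_e\succeq0$.

## IV. Constructions and Theoretical Guarantees

This section states the results and describes the constructions. All proofs are in the appendix.

**Theorem 1.** There is a constant $c_0>0$ such that, for every sufficiently large $n$, there is a fixed network with at most $n$ robots and unit link costs on which lossless exchange is NP-hard to approximate within
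$$c_0\,\frac{\log n}{(\log\log n)^2}.$$
This holds for bipartite exchange graphs with unit sizes.

**Theorem 2.** For every sufficiently large $n$, there is an instance with at most $n$ robots and at most $n$ observations such that
$$\mathrm{OPT}/\mathrm{LP}=\Omega(\log n/\log\log n).$$
It has unit link costs, unit sizes and a bipartite exchange graph.

The following upper bound is essentially that of [4, 5]. We include its short proof to cover all exchange graphs.

**Proposition 1.** A randomized polynomial-time algorithm finds a lossless policy of expected cost $O(\log n)\cdot\mathrm{LP}$.

**Table I.** Worst-case factors for $n$ robots. Approximation limits assume P ≠ NP.

| Problem | Rendezvous guarantee [1] | Multi-hop guarantee | Multi-hop limit |
|---|---|---|---|
| Lossless, approximation | $2$ | $O(\log n)$ | $\Omega(\log n/(\log\log n)^2)$ |
| Lossless, LP gap | $2$ | $O(\log n)$ | $\Omega(\log n/\log\log n)$ |
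| Budgeted, NMS, unit sizes | $1-1/\mathrm e$ | $(1-1/\mathrm e)/(3n)$ | $2/(n-2)+\varepsilon$ |

### A. The Network

Fix an integer $t\ge2$. Let $k=32t$ and $m=k+2t$, and choose a prime $q\in[k^2,2k^2]$.

A *direction* is an element of $[k]^2$. Assign distinct elements $\alpha\in\mathbb F_q$ to the directions, and give each direction the vector $(1,\alpha,\dots,\alpha^{m-1})$. Any $m$ of these vectors are linearly independent, by the Vandermonde determinant.

The network $H_t$ has one robot for each point of $\mathbb F_q^m$ and one for each affine line in one of the $k^2$ directions. A unit-cost link joins each line to each of its points. The network is connected and has at most $2q^m=2^{O(t\log t)}$ robots.

A *word* is an element $W\in[k]^k$. We identify it with the set of directions $\{(i,W_i):i\in[k]\}$. A *$W$-flat* is a coset of the span of these directions. Two words are *close* if they agree in at least $k/2$ positions.

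On $H_t$, data exchange simulates the following hitting problem.

**Definition 3 (Scheme).** A *scheme* is a bipartite graph between *probes* and *targets*. Each side carries a positive rational probability distribution, and each target $v$ has a word $W_v$. A *selection* $D$ assigns a set $D_u$ of directions to each probe $u$.

A target $v$ is *missed* if some adjacent probe $u$ has $D_u\cap W_v=\varnothing$. It is *exposed* if some such probe also has $|D_u|\le t$. Define

$$
\mathrm{val}^+(D)=\mathbb E|D_u|+t\Pr[v\text{ missed}],\qquad
\mathrm{val}^-(D)=\mathbb E|D_u|+t\Pr[v\text{ exposed}].
$$

A scheme determines a bipartite exchange graph on $H_t$:

- For each probe $u$ and point $\mathbf p$, there is an observation $(u,\mathbf p)$ of size $q^{-m}\Pr[u]$, owned by $\mathbf p$.
- For each target $v$ and $W_v$-flat $F$, there is an observation $(v,F)$ of size $tq^{-m}\Pr[v]$. Its owner is an arbitrary line in $F$ whose direction is in $W_v$.
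- Observations $(u,\mathbf p)$ and $(v,F)$ are adjacent when $u$ is adjacent to $v$ and $\mathbf p\in F$.

**Lemma 1.** This instance satisfies
$$\min_D\mathrm{val}^-(D)\le\mathrm{OPT}\le1+\min_D\mathrm{val}^+(D).$$

A flat has far fewer lines in its own directions than it has points, so a target can visit all of those lines cheaply. Small probe trees that avoid these directions and start at different points of the flat are disjoint. The target must pay for each of them separately.

### B. The Gap of the Convex Relaxation

Let $\mathcal I$ be a set of words. Call a word $B$ *flexible for $\mathcal I$* if, for every set $D$ of at most $t$ directions, some $W\in\mathcal I$ is close to $B$ and disjoint from $D$.

**Lemma 2.** If $\mathcal I$ has density at least $1/2$, then at least $9/10$ of all words are flexible for $\mathcal I$.

For Theorem 2, we use all words as probes and as targets, and join close words. Fractionally, a probe serves all its neighbors by buying $2/k$ of each of its own directions. Integrally, Lemma 2 shows that either half the targets are exposed or most probes buy more than $t$ directions.

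### C. Hardness of Approximation

In the reduction, a probe hashes each label of a 2-to-1 game to $O(\log t)$ of its own directions. A good labeling tells it which directions to buy, and only a $1/t$ fraction of the targets is then missed. For the converse, we combine Lemma 2 with the following consequence of Friedgut's theorem.

**Lemma 3.** For all $\rho\in(0,1/2]$ and $\zeta\in(0,1)$, there is an integer $K_0\ge1$ with the following property. Let $\mathcal S$ be a downward-closed family of subsets of a finite set $\Sigma$, with $\mu_\rho(\mathcal S)\ge1/2$. Then there is a *core* $C\subseteq\Sigma$ with $|C|\le K_0$ such that $\Pr[S\notin\mathcal S]\le\zeta$ for every random $S\subseteq\Sigma\setminus C$ whose elements are chosen independently with probabilities at most $\rho/2$.

### D. Budgeted Exchange

A *coverage objective* partitions $\mathcal E_{\mathsf x}$ into classes and returns the fraction of classes that contain a verified edge. It is NMS.

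**Theorem 3.** Assume unit observation sizes.

1. For every network and NMS objective, the budgeted problem has a polynomial-time $(1-1/\mathrm e)/(3n)$-approximation.
2. Fix $n\ge5$, $\beta\ge1$ and $\varepsilon>0$ with $2\beta/(n-2)+\varepsilon<1$. On the unit-cost star with $n$ robots and a coverage objective, it is NP-hard to distinguish the following cases:
   - some policy of cost $b$ has value $1$;
   - every policy of cost at most $\beta b$ has value at most $2\beta/(n-2)+\varepsilon$.
3. On the same star, approximation within $2/(n-2)+\varepsilon$ is NP-hard for $f_{\rm FIM}$ with general information matrices. Under the Small-Set Expansion Hypothesis, it is also NP-hard for $f_{\rm NLC}$.

### E. Wireless Broadcasts

In the *broadcast model*, observation $v$ is transmitted by a set $R_v$ of robots, at cost $w(v)|R_v|$. This set is either empty, or connected and contains $r(v)$. The observation is held by its owner, by $R_v$, and by all neighbors of $R_v$. On a complete network this is exactly the rendezvous of [1].

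**Proposition 2.** Let $H$ have unit link costs, and obtain $H'$ by subdividing each link with two relay robots. Every policy on $H$ yields a broadcast policy on $H'$ of at most three times its cost. Every broadcast policy on $H'$ yields a policy on $H$ of no greater cost. Neither conversion loses a verified edge.

If $H$ has $n$ robots, then $H'$ has at most $n^2$. Hence Theorem 1 holds in the broadcast model with a smaller $c_0$. A subdivided star has $3n-2$ robots, so Theorem 3(2) with $\beta=3$ also gives an $O(1/n)$ limit for budgeted broadcasts.

## V. Conclusion & Future Work

The constant-factor guarantees of [1] do not extend to general networks unless P = NP. With charged links, the optimal worst-case factor is $(\log n)^{1-o(1)}$ for lossless exchange, where the upper bound is randomized. It is $\Theta(1/n)$ for budgeted NMS maximization with unit sizes.

Three questions remain. First, the lossless bounds still differ by a factor of $(\log\log n)^2$. Second, Theorem 1 measures hardness by the number of robots and places no bound on the number of observations. It excludes every constant factor on general networks, but does not give polylogarithmic hardness in the total input size. Finally, $H_t$ is algebraic, and planar or geometric networks may admit better lossless guarantees.

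## Appendix

### A. Results Used

**Concentration [14].** For a nonempty set $A$ in a finite product probability space with $N$ coordinates,
$$\Pr[A]\cdot\Pr[\mathrm{dist}(\cdot,A)\ge r]\le \mathrm e^{-r^2/N},$$
where dist is Hamming distance. This follows by applying the bounded differences inequality to both tails of $\mathrm{dist}(\cdot,A)$.

**Influences [15, 7].** Let $I_p(\mathcal S)$ be the expected number of elements whose flip changes whether $S\sim\mu_p$ belongs to $\mathcal S$. For downward-closed $\mathcal S$, Russo's formula gives $\frac{d}{dp}\mu_p(\mathcal S)=-I_p(\mathcal S)$. Friedgut's theorem states that if $p\in[p_0,1/2]$ and $I_p(\mathcal S)\le I$, then $\mathcal S$ is within $\mu_p$-measure $\delta$ of a family that depends on at most $K(p_0,I,\delta)$ coordinates.

**Games.** A *projection game* is a bipartite multigraph on $X\cup Y$ with alphabets $\Sigma_X,\Sigma_Y$ and a map $\pi_e:\Sigma_X\to\Sigma_Y$ for each edge. A labeling $\sigma$ satisfies $e=xy$ if $\pi_e(\sigma(x))=\sigma(y)$. The *value* is the largest fraction of edges satisfied by one labeling. For every $\eta\in(0,1/2)$, the following are NP-hard with alphabets depending only on $\eta$:

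- distinguishing value at least $1-\eta$ from value at most $\eta$, when every label has at most two preimages under each $\pi_e$ [10, 11];
- distinguishing value $1$ from value at most $\eta$, on simple regular graphs [16, 17]. The usual biregular instances become regular after duplicating vertices, which preserves the value.

**Small-Set Expansion Hypothesis [13].** This is assumed only for $f_{\rm NLC}$ in Theorem 3(3). It asserts that for every $\eta\in(0,1/2)$ there is $\delta>0$ for which the following is NP-hard. Given a $\Delta$-regular graph on $U$, with $\kappa=\delta|U|$, decide whether some $\kappa$ vertices span at least $(1-\eta)\Delta\kappa/2$ edges, or every $\kappa$ vertices span at most $\eta\Delta\kappa/2$.

### B. Proofs

**Proof of Lemma 1.**

*Upper bound.* A $W$-flat has $q^k$ points and contains $kq^{k-1}$ lines with directions in $W$. The intersection graph of these lines is connected, and two intersecting lines are two links apart. Hence some tree with at most $2kq^{k-1}$ links contains all of them. Call it the *skeleton* of the flat.

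Given a selection $D$, send $(u,\mathbf p)$ to the $|D_u|$ lines through $\mathbf p$ with directions in $D_u$. Send $(v,F)$ along the skeleton of $F$. If $v$ is missed, extend this tree to every point of $F$, using at most $q^k$ more links.

Consider adjacent observations $(u,\mathbf p)$ and $(v,F)$. If $v$ is missed, they meet at $\mathbf p$. Otherwise they meet at a line through $\mathbf p$ with direction in $D_u\cap W_v$. Each target has $q^{m-k}$ flats, so the total cost is at most
$$\mathbb E|D_u|+t\big(2k/q+\Pr[v\text{ missed}]\big)\le\mathrm{val}^+(D)+1.$$

*Lower bound.* Fix a lossless policy. Let $D^{\mathbf p}_u$ be the set of directions of the line robots in $T_{(u,\mathbf p)}$. Then $|D_u^{\mathbf p}|\le c(T_{(u,\mathbf p)})$, and each point $\mathbf p$ defines a selection $D^{\mathbf p}$.

Fix $(v,F)$. For each $\mathbf p\in F$ such that $D^{\mathbf p}$ exposes $v$, choose a witnessing probe $u$ and put $T^{\mathbf p}=T_{(u,\mathbf p)}$. We claim that these trees are pairwise vertex-disjoint.

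Suppose that $T^{\mathbf p}$ meets $T^{\mathbf p'}$. Their union contains a path from $\mathbf p$ to $\mathbf p'$. Thus $\mathbf p-\mathbf p'$ lies in the span of at most $2t$ directions, none of which is in $W_v$. It also lies in the span of $W_v$, because both points are in $F$. Any $k+2t=m$ directions are independent, so $\mathbf p=\mathbf p'$.

The tree $T_{(v,F)}$ meets every $T^{\mathbf p}$. Its owner lies in none of them, since the owner is a line with direction in $W_v$. Therefore
$$c(T_{(v,F)})\ge\big|\{\mathbf p\in F: D^{\mathbf p}\text{ exposes }v\}\big|.$$
The $W_v$-flats partition the points. Summing with the sizes shows that the policy costs at least $q^{-m}\sum_{\mathbf p}\mathrm{val}^-(D^{\mathbf p})$. ∎

**Proof of Lemma 2.** For $J\subseteq[k]$ with $|J|=t$, let $A_J$ be the set of partial words on $[k]\setminus J$ for which at least a quarter of the completions lie in $\mathcal I$. The density of $\mathcal I$ is at most that of $A_J$ plus $1/4$. Hence $A_J$ has density at least $1/4$.

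Let $B$ be a uniform word. By concentration on $31t$ coordinates, the restriction of $B$ to $[k]\setminus J$ has distance at least $15t$ from $A_J$ with probability at most $4\mathrm e^{-7t}$. There are at most $(32\mathrm e)^t\le\mathrm e^{4.5t}$ sets $J$. So, with probability at least $1-4\mathrm e^{-2.5t}\ge9/10$, the distance is below $15t$ for every $J$.

Fix such a $B$ and a set $D$ of at most $t$ directions. Choose $J$ to contain the first coordinates of all directions in $D$. Take $z\in A_J$ within distance $15t$ of the restriction of $B$. A uniform completion of $z$ meets $D$ with probability at most $t/k<1/4$. Hence some completion $W\in\mathcal I$ avoids $D$. It differs from $B$ in at most $15t+t=k/2$ positions. ∎

**Unit sizes.** The next proofs use the following observation. Replace each observation of integer size $w$ by $w$ unit-size copies with the same owner, and join all copies of adjacent observations. Copying a solution shows that neither OPT nor LP increases. OPT does not decrease either, because each original observation can use the cheapest tree among its copies.

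**Proof of Theorem 2.** Take all words as probes and all words as targets, with uniform distributions. Join probe $B$ to target $W$ when they are close.

Fix a selection $D$. If at least half the targets are exposed, then $\mathrm{val}^-(D)\ge t/2$. Otherwise, let $\mathcal I$ be the set of unexposed words. Every $B$ that is flexible for $\mathcal I$ has $|D_B|>t$, since it would otherwise expose a member of $\mathcal I$. Lemma 2 then gives $\mathrm{val}^-(D)\ge9t/10$. By Lemma 1, $\mathrm{OPT}\ge t/2$.

Define a fractional solution as follows.

- Observation $(B,\mathbf p)$ has capacity $2/k$ on the $k$ links from $\mathbf p$ to lines with directions in $B$.
- Observation $(W,F)$ has capacity $1$ on its skeleton.
- For an edge $e$ between them, $\psi_e$ is uniform on the lines through $\mathbf p$ with directions in $B\cap W$.

Each line in the support of $\psi_e$ has mass at most $2/k$. If it lies outside a set $A\ni\mathbf p$, its own link contributes $2/k$ to the cut. This proves the constraints for $(B,\mathbf p)$. The skeleton contains both the owner of $(W,F)$ and the support of $\psi_e$, which proves the constraints for $(W,F)$. Thus $\mathrm{LP}\le2+2kt/q\le3$, and the gap is at least $t/6$.

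After scaling, all sizes are $1$ or $t$. Passing to unit copies leaves at most $2k^kq^m=2^{O(t\log t)}$ observations, and this also bounds the number of robots. We can therefore take $t=\Theta(\log n/\log\log n)$. ∎

**Proof of Lemma 3.** By Russo's formula and the mean value theorem, some $p\in[\rho/2,\rho]$ has $I_p(\mathcal S)\le2/\rho$. Also $\mu_p(\mathcal S)\ge1/2$, since $\mathcal S$ is downward closed.

Friedgut's theorem gives a family $\mathcal J$ with $\mu_p(\mathcal S\triangle\mathcal J)\le\zeta/4$ that depends only on a set $C$ of at most $K_0(\rho,\zeta)$ coordinates. Then $\mu_p(\mathcal J)\ge1/4$, so $\Pr_{\mu_p}[S\notin\mathcal S\mid S\in\mathcal J]\le\zeta$. Averaging over $S\cap C$ gives a set $C'\subseteq C$ with
$$\Pr_{S\sim\mu_p}\big[(S\setminus C)\cup C'\notin\mathcal S\big]\le\zeta.$$
Since $\mathcal S$ is downward closed, removing $C'$ and lowering the inclusion probabilities cannot increase this probability. ∎

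**Proof of Theorem 1.** Set
$$\rho=1/t,\qquad s=\lceil\log_2(4t)\rceil,\qquad \zeta=2^{-k^2-2}.$$
With $K_0$ from Lemma 3, set
$$K=k^kK_0,\qquad \ell=2^{K+2}/\zeta^2,\qquad \eta=1/(10\ell^2K^2).$$
These constants depend only on $t$. Start from a 2-to-1 game without isolated vertices whose value is either at least $1-\eta$ or at most $\eta$.

*The scheme.* A probe is a triple $(\xi,B,h)$, with independently sampled components:

- To sample $\xi$, let $x\in X$ be the endpoint of a uniform edge. Then $\xi=(e_1,\dots,e_\ell)$ consists of independent uniform edges $e_j=xy_j$ at $x$.
- $B$ is a uniform word.
- $h:\Sigma_X\to[k]^s$ is a uniform function.

A target is a triple $(y,W,S)$, also with independent components. Here $y\in Y$ is the endpoint of a uniform edge, $W$ is a uniform word, and $S\subseteq\Sigma_Y$ is drawn from $\mu_\rho$. The word of the target is $W$. Define
$$\mathrm{lost}(B,h,W)=\{a\in\Sigma_X: B_i\ne W_i\text{ for every entry }i\text{ of }h(a)\}.$$
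The probe and the target are adjacent if, for some $j$,
$$y_j=y\quad\text{and}\quad\pi_{e_j}\big(\mathrm{lost}(B,h,W)\big)\subseteq S.$$
For fixed $t$, the scheme and its exchange graph can be built in polynomial time.

*Completeness.* Suppose that $\sigma$ satisfies at least a $1-\eta$ fraction of the edges. For a probe $u=(\xi,B,h)$ all of whose edges are satisfied, let
$$D_u=\{(i,B_i): i\text{ is an entry of }h(\sigma(x))\}.$$
The other probes have total probability at most $\ell\eta$. Give them all $k^2$ directions.

Only a probe of the first kind can miss a target $(y,W,S)$. If it does, then $\sigma(x)$ is lost, and adjacency forces $\sigma(y)\in S$. So the missed targets have probability at most $\rho$. Lemma 1 gives
$$\mathrm{OPT}\le1+s+\ell\eta k^2+t\rho\le s+3.$$

*Soundness.* Suppose that the game has value at most $\eta$. We show that every selection has $\mathrm{val}^-\ge t/20$. Assume otherwise, and fix a selection with
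$$\Pr[|D_u|>t]<1/20,\qquad\Pr[v\text{ exposed}]<1/20.\tag{1}$$

*Step 1: cores.* Define
$$\mathcal S_{y,W}=\{S:(y,W,S)\text{ is not exposed}\},\qquad 
\mathcal I_y=\{W:\mu_\rho(\mathcal S_{y,W})\ge1/2\}.$$
Shrinking $S$ can only remove neighbors of a target, so $\mathcal S_{y,W}$ is downward closed. Let $C_y$ be the union, over $W\in\mathcal I_y$, of the cores given by Lemma 3. Then $|C_y|\le K$.

If $\mathcal I_y$ has density below $1/2$, a random target at $y$ is exposed with probability at least $1/4$. By (1), such vertices $y$ have total probability at most $1/5$.

*Step 2: fixing $\xi$ and $B$.* Call $j\in[\ell]$ *good* if $B$ is flexible for $\mathcal I_{y_j}$. Put $Z_j=\pi_{e_j}^{-1}(C_{y_j})$, so that $|Z_j|\le2K$. We claim that some $(\xi,B)$ has the following three properties:

- (a) At least $\ell/2$ indices are good.
- (b) $\Pr_h[|D_{(\xi,B,h)}|\le t]\ge1/2$.
- (c) The sets $Z_1,\dots,Z_\ell$ are pairwise disjoint.

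Each $e_j$ is a uniform edge and is independent of $B$. By Step 1 and Lemma 2, index $j$ fails to be good with probability at most $1/5+1/10$. By Markov's inequality, (a) fails with probability at most $3/5$. Similarly, (1) shows that (b) fails with probability at most $1/10$.

For (c), label the game randomly. Each $y$ takes a uniform label from $C_y$. Each $x$ picks a uniform incident edge $e=xy'$ and takes a uniform label from $\pi_e^{-1}(C_{y'})$. Whenever a set is empty, use an arbitrary label. The expected fraction of satisfied edges is at least $\Pr[Z_1\cap Z_2\ne\varnothing]/(2K^2)$, and it is at most $\eta$. Hence (c) fails with probability at most $\binom\ell2\,2K^2\eta\le1/10$.

The three failure probabilities sum to less than one. Fix $(\xi,B)$ satisfying (a)–(c). From now on only $h$ is random.

*Step 3: one popular set of directions.* There are $2^{k^2}$ sets of directions. By (b), there is a set $D^*$ with $|D^*|\le t$ such that the event
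$$A=\{h:D_{(\xi,B,h)}=D^*\}$$
has probability at least $2\zeta$.

For each good $j$, choose $W^j\in\mathcal I_{y_j}$ close to $B$ and disjoint from $D^*$. Define
$$S_j(h)=\pi_{e_j}\big(\mathrm{lost}(B,h,W^j)\big).$$
For fixed $j$, labels are lost independently. By closeness, each is lost with probability at most $2^{-s}$. The fibers of $\pi_{e_j}$ are disjoint and have size at most two. So the elements of $\Sigma_Y$ enter $S_j$ independently, each with probability at most $2\cdot2^{-s}\le\rho/2$.

Let $E_j$ be the event $S_j\cap C_{y_j}=\varnothing$, and let $P_j=\Pr[E_j]\ge2^{-K}$. Conditioned on $E_j$, the set $S_j$ avoids the core of $\mathcal S_{y_j,W^j}$, and its elements remain independent. Lemma 3 gives
$$\Pr[S_j\notin\mathcal S_{y_j,W^j}\mid E_j]\le\zeta.$$
The probe $(\xi,B,h)$ is adjacent to the target $(y_j,W^j,S_j(h))$, and exposes it whenever $h\in A$. Therefore
$$\Pr[A\mid E_j]\le\zeta\qquad\text{for every good }j.\tag{2}$$

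*Step 4: the contradiction.* The event $E_j$ depends only on the restriction of $h$ to $Z_j$. By (c), these events are independent. Hence the variables $\chi_j=(\mathbf 1_{E_j}-P_j)/\sqrt{P_j}$ are orthogonal, and $\mathbb E\chi_j^2\le1$. By (2) and $\Pr[A]\ge2\zeta$,
$$\mathbb E[\mathbf 1_A\chi_j]=\sqrt{P_j}\,\big(\Pr[A\mid E_j]-\Pr[A]\big)\le-\zeta2^{-K/2}.$$
Let $g$ be the number of good indices. Summing over them and applying Cauchy–Schwarz gives $g\zeta2^{-K/2}\le\sqrt g$. Thus $g\le2^K/\zeta^2=\ell/4$, which contradicts (a). By Lemma 1, $\mathrm{OPT}\ge t/20$.

*Parameters.* Given $n$, take the largest $t$ with $2(2k^2)^m\le n$. Then $H_t$ has at most $n$ robots, and $t=\Theta(\log n/\log\log n)$.

Let $N$ be the number of observations. Multiply all sizes by $\Lambda=nN$, round them up, and pass to unit copies. Every tree has fewer than $n$ links, so the new optimum lies between $\Lambda\,\mathrm{OPT}$ and $\Lambda(\mathrm{OPT}+1)$. It is therefore NP-hard to distinguish an optimum of at most $\Lambda(s+4)$ from one of at least $\Lambda t/20$. The ratio is
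$$\Omega(t/\log t)=\Omega\big(\log n/(\log\log n)^2\big).\qquad∎$$

**Proof of Proposition 1.** Solve the LP, using minimum cuts for separation. By [18, 19], one can efficiently sample a tree $\tau$ on the robots, with each edge $ab$ of length $d(a,b)$, such that $\mathbb E\,d_\tau(a,b)\le O(\log n)\,d(a,b)$ for all $a,b$.

Reroute each capacity $\phi_v(ab)$ along the $\tau$-path from $a$ to $b$. The expected cost becomes $O(\log n)\cdot\mathrm{LP}$. An edge of $\tau$ that cuts off a set $A$ receives capacity $\phi_v(\partial A)$.

For each $e\in\mathcal E_{\mathsf x}$, choose a robot $z_e$ whose removal from $\tau$ leaves components of $\psi_e$-mass at most $1/2$. Send both ends of $e$ to $z_e$ along $\tau$. Every tree edge on the path from $r(v)$ to $z_e$ has $\psi_e$-mass at least $1/2$ on its far side, so its capacity for $v$ is at least $1/2$. This at most doubles the cost. Replacing tree edges by shortest network paths and deleting cycles does not increase it. ∎

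**Proof of Theorem 3.**

*Part 1.* For each robot $j$, give observation $u$ the price $d(r(u),j)$, and define the NMS function
$$f_j(A)=f_{\mathrm e}\big(\{uv\in\mathcal E_{\mathsf x}:u\in A,\ r(v)=j\}\big).$$
Sending $A$ to $j$ costs its total price and attains value at least $f_j(A)$. For each $j$, run the $(1-1/\mathrm e)$-approximation for NMS maximization under a knapsack constraint [20]. Return the best result.

Consider an optimal policy, of value $f^*$. Name the ends of each verified edge $uv$ so that $c(T_u)\ge c(T_v)$. Assign the edge to robot $r(v)$, and call $u$ its sender. Then
$$d(r(u),r(v))\le c(T_u)+c(T_v)\le\min\{b,\,2c(T_u)\}.$$
By subadditivity, some robot $j$ is assigned edges of value at least $f^*/n$. Their senders have total price at most $2b$, and each has price at most $b$.

Starting from singletons, merge two groups of senders whenever their combined price is at most $b$. At most three groups remain, since four would cost more than $2b$. One group therefore has $f_j$-value at least $f^*/(3n)$.

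*Part 2.* Let $L=n-1$ be the number of leaves. Take a $\Delta$-regular projection game on $U=X\cup Y$ whose value is either $1$ or at most $\eta$. Leaf $i$ owns an observation $(z,a,i)$ for each vertex $z$ and each label $a$ of $z$.

For each game edge $xy$ and each ordered pair of leaves $i\ne j$, create a class consisting of the edges
$$\{(x,a,i),\,(y,\pi_{xy}(a),j)\},\qquad a\in\Sigma_X.$$
There are $M=L(L-1)\Delta|U|/2$ classes. Set $b=L|U|$. If $\sigma$ satisfies the game, sending every $(z,\sigma(z),i)$ to the center covers all classes at cost $b$.

Now suppose that the value is at most $\eta$, and consider a policy of cost at most $\beta b$. If a verified edge is not verified at the center, then one observation stays at its leaf and the other is delivered there. Each delivery of an observation to another leaf pays for its own last link and serves at most $\Delta$ classes. Deliveries thus cover at most a fraction $\beta b\Delta/M=2\beta/(n-2)$ of the classes.

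For the edges verified at the center, let $Q(z,i)$ be the list of labels $a$ for which $(z,a,i)$ reaches the center. These lists have average size at most $\beta$. By Markov's inequality and regularity, lists longer than $\eta^{-1/3}$ affect at most a fraction $2\beta\eta^{1/3}$ of the classes.

For fixed $(i,j)$, label each $x$ uniformly from $Q(x,i)$ and each $y$ uniformly from $Q(y,j)$. If a class is covered at the center and both its lists are short, its game edge is satisfied with probability at least $\eta^{2/3}$. Such classes therefore form a fraction at most $\eta^{1/3}$. The total value is at most
$$2\beta/(n-2)+(2\beta+1)\eta^{1/3},$$
and it suffices to take $\eta$ small.

*Part 3.* For $f_{\rm FIM}$, use the instance of Part 2 with one coordinate for each class. Let $\mathbf H_0=\mathbf I$. Let $\mathbf H_e$ have a single nonzero entry $\lambda$, on the diagonal at the class of $e$. Each covered class contributes between $\log(1+\lambda)$ and $\log(1+\lambda|\Sigma_X|)$. The ratio of these numbers tends to one as $\lambda$ grows. So a large constant $\lambda$ preserves the gap for $\beta=1$ up to an arbitrarily small error.

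For $f_{\rm NLC}$, take a small-set expansion instance, where we may assume $\kappa\ge2$. Leaf $i$ owns $(z,i)$ for each $z\in U$. Join $(z,i)$ to $(z',j)$ whenever $zz'$ is an edge and $i\ne j$. Set $b=L\kappa$ and $M=L(L-1)\Delta\kappa/2$.

In the first case of the hypothesis, sending all copies of the dense set to the center gives value at least $(1-\eta)M$. In the second case, deliveries to leaves verify at most $b\Delta=2M/(n-2)$ edges. At most $L\kappa$ vertices have a copy at the center. Split them into at most $3L$ blocks of size at most $\lfloor\kappa/2\rfloor$. Any two blocks together span at most $\eta\Delta\kappa/2$ edges, so the center verifies at most $9L^2\eta M$ edges. Taking $\eta$ small completes the proof. ∎

**Proof of Proposition 2.** Given $T_v$, root its subdivision at $r(v)$ and let every robot that has a child broadcast. This uses at most $3c(T_v)$ broadcasts and reaches all of $T_v$.

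Conversely, given $R_v$, take the subgraph of $H$ formed by $r(v)$ and all links that contain a relay in $R_v$. It is connected, has at most $|R_v|$ links, and contains every original robot of $R_v$. Let $T_v$ be a spanning tree of this subgraph.

For a robot $z$ of $H'$, let $\bar z$ be the nearest original robot. Suppose that $z\ne r(v)$ holds $v$. Then some $z'\in R_v$ is within one hop of $z$. If $z'$ is original, then $\bar z=z'$. If $z'$ is a relay, then $\bar z$ is an endpoint of its link. In both cases $\bar z\in T_v$, and this also holds for $z=r(v)$. Hence two observations held by $z$ have trees that meet at $\bar z$. ∎
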